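\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{Reciprocity of $p$-Conductances and Beckmann Metrics\\via Greedy Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Holtz, Wan, Mishne and Cloninger showed that the $p$-conductance between two probability measures on a weighted graph is the reciprocal of a Beckmann distance with the conjugate exponent. Their proof invokes strong gauge duality. We give a short proof that builds the required flow directly. Mass is injected at a rate equal to the conductance and routed greedily. After $k$ rounds the unrouted mass is $O(\sqrt{k})$, by the classical perceptron estimate, and the theorem follows on dividing by $k$. One argument covers every $p\in[1,\infty]$, and it uses no duality or separation theorem, no compactness and no differentiation. The generalized max-flow min-cut theorem is the case $p=1$.

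\smallskip
{\footnotesize \textbf{\texttt{Keywords:}} $p$-conductance, Beckmann metric, network flows, effective resistance, perceptron}

{\footnotesize \textbf{\texttt{MSC2020:}} 05C21, 90C35, 90C46}
\end{abstract}

\section{Introduction}

The connectivity between two parts of a graph can be measured by the energy of a potential that separates them, or by the cost of a flow that joins them. The two measurements are reciprocal in several classical settings. For example, the Dirichlet and Thomson principles say that for nodes $s\neq t$ of a connected graph with edge weights $w$,
\[
\min_{\phi_s-\phi_t=1}\ \sum_{\{i,j\}\in E}w_{ij}(\phi_i-\phi_j)^2
=\Big(\min_{J\text{ a unit $s$--$t$ flow}}\ \sum_{e\in E}w_e^{-1}J_e^2\Big)^{-1}.
\]
A version for exponents $1<p<\infty$ appears in \cite[Proposition 4]{AvL}, and \cite[Section 2.1]{KK} passes from it to minimum cuts by a limit in the exponent. A related identity holds for the $p$-modulus of blocking families \cite[Theorem 3.7]{ACFP}. In work on semi-supervised learning, Robertson, Holtz, Wan, Mishne and Cloninger \cite{RHWMC} replaced the two nodes by probability measures and proved reciprocity for all $p\in[1,\infty]$, using the gauge duality of \cite{FMP}. Their identity is also an instance of minimum norm duality, which is traditionally derived from the Hahn--Banach theorem \cite[Chapter 5]{Lue}.

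On the computational side, many iterative methods rest on one observation: a walk whose steps are bounded, and never make an acute angle with its current position, moves only $O(\sqrt k)$ in $k$ steps. This is the estimate behind Blackwell's approachability theorem \cite{Bla} and Novikoff's analysis of the perceptron \cite{Nov}. The recursion we use is an instance of Welling's herding \cite{Wel}, which is a conditional gradient method \cite{BLO}. For $p=1$ it is close to the queue-balancing schemes of \cite{TE,AL}. Proving a duality theorem by analyzing an iteration is also an established idea, as in the proof of the minimax theorem in \cite{FS}.

Neither the recursion nor the estimate is new. Our observation is that the definition of the $p$-conductance is exactly the angle condition that the estimate requires, so that reciprocity follows in a few lines. We are not aware of an earlier proof of the identity along these lines.

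\subsection{Contributions}

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, $N\geq1$ edges and positive weights. Orient the edges arbitrarily and let $B\in\R^{n\times N}$ be the incidence matrix, so that $(B^T\phi)_e=\phi_i-\phi_j$ for $e=(i,j)$. For positive weights $v$ and $u\in\R^N$, put
\[
\|u\|_{v,p}=\Big(\sum_e v_e|u_e|^p\Big)^{1/p}\quad(1\leq p<\infty),\qquad \|u\|_{v,\infty}=\max_e v_e|u_e|.
\]
For probability measures $\mu,\nu$ on $V$, the $p$-conductance and the Beckmann metric are
\begin{align*}
\mathcal C_p(\mu,\nu)&=\inf\big\{\|B^T\phi\|_{w,p}:\ \phi\in\R^n,\ \phi^T(\mu-\nu)=1\big\},\\
\mathcal B_{v,q}(\mu,\nu)&=\inf\big\{\|J\|_{v,q}:\ J\in\R^N,\ BJ=\mu-\nu\big\},
\end{align*}
with $\inf\varnothing=\infty$. Each program minimizes a norm over an affine subspace of $\R^N$, so its infimum is attained when it is feasible. The proof of reciprocity does not use this fact.

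We regard the reciprocity of these programs, \cite[Theorem 2.4]{RHWMC}, as the main theorem of that paper. It gives the method its name and yields the connections to maximum flows, effective resistance and Wasserstein distance. The separate results there on randomized cuts, label noise and Newton's method are not treated here. The note is organized as follows.
\begin{itemize}
\item In Section~\ref{subsec:relations}, we state the theorem in full (Theorem~\ref{thm:main}), describe the recursion that proves it, and recover the generalized max-flow min-cut theorem (Corollary~\ref{cor:mfmc}).
\item In Section~\ref{subsec:compare}, we identify the steps of the existing proofs that the recursion removes.
\item In Section~\ref{sec:alg}, we show that the recursion can be run without knowing $\mathcal C_p$, and then solves both programs approximately (Proposition~\ref{prop:alg}).
\end{itemize}

\section{Theoretical analysis of reciprocity}\label{sec:theory}

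Throughout, $r=\mu-\nu$, the exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and $\|\cdot\|_p$ is the unweighted norm. We write $A^+$ for the pseudoinverse of a matrix $A$, so that $AA^+z=z$ for $z\in\im A$. Apart from linear algebra, the proof of Theorem~\ref{thm:main} quotes only the triangle inequality for $\|\cdot\|_q$ and H\"older's inequality $u^Tx\leq\|u\|_p\|x\|_q$. Complete proofs are in Appendix~\ref{app:theory}.

\subsection{Relating potentials to flows}\label{subsec:relations}

The following statement does not require $G$ to be connected. We use the convention $1/\infty=0$.

\begin{theorem}[Reciprocity; {\cite[Theorem 2.4]{RHWMC}}]\label{thm:main}
For any two distinct probability measures $\mu,\nu$ on $V$,
\[
\mathcal C_p(\mu,\nu)=
\begin{cases}
1/\mathcal B_{w^{-1},\infty}(\mu,\nu)&\text{if }p=1,\\
1/\mathcal B_{w^{1-q},q}(\mu,\nu)&\text{if }1<p<\infty,\\
1/\mathcal B_{w^{-1},1}(\mu,\nu)&\text{if }p=\infty.
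\end{cases}
\]
\end{theorem}

H\"older's inequality gives ``$\geq$'', and the difficulty is to find a cheap flow. We find one by keeping a signed backlog $\phi$ of unrouted mass on the nodes, and reading this backlog as a potential. Each round performs the update
\[
\phi\ \longleftarrow\ \phi+\mathcal C_p(\mu,\nu)\,r-BJ,
\]
where $J$ is an explicit flow of cost at most one that runs down the potential $\phi$. For $p=1$, every edge sends its full capacity from its higher endpoint to its lower one. For $p=2$, the flow is proportional to the current given by Ohm's law. For $p=\infty$, only a steepest edge is used. In each case the definition of $\mathcal C_p$ says that the increment has nonpositive inner product with $\phi$. The backlog therefore grows at most like $\sqrt k$, while the injected mass grows like $k$.

To state the consequence for $p=1$, let $E'$ contain both orientations of every edge, and let $\widetilde B$ be the incidence matrix of $E'$.

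\begin{corollary}[Max flow and min cut; {\cite[Theorem 2.1]{RHWMC}}]\label{cor:mfmc}
Let $G$ be connected and let $\mu,\nu$ be probability measures on $V$. The linear programs
\begin{align*}
\mathtt{mincut}(\mu,\nu)&=\inf\Big\{\sum_{(i,j)\in E'}w_{ij}\kappa_{ij}:\ \kappa_{ij}\geq0,\ \kappa_{ij}\geq\psi_i-\psi_j,\ r^T\psi\geq1\Big\},\\
\mathtt{maxflow}(\mu,\nu)&=\sup\big\{f\geq0:\ 0\leq J_{ij}\leq w_{ij},\ \widetilde BJ=fr\big\}
\end{align*}
are dual to each other, and both have the value $\mathcal C_1(\mu,\nu)$.
\end{corollary}

\begin{remark}
The other two special cases follow as in \cite{RHWMC}. Let $G$ be connected, with Laplacian $L$. Thomson's principle reads $\mathcal B_{w^{-1},2}^2=r^TL^+r$, so $\mathcal C_2^2=1/(r^TL^+r)$. Also, $\mathcal B_{w^{-1},1}$ is the $1$-Wasserstein distance for the path metric with edge lengths $w_e^{-1}$ \cite[Chapter 6]{PC}, so $\mathcal C_\infty$ is the reciprocal of that distance.
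\end{remark}

\subsection{Comparison with existing proofs}\label{subsec:compare}

All the proofs we know use H\"older's inequality and its equality case. They differ in how they close the gap between the two programs.

\begin{center}
\small
\begin{tabular}{@{}p{0.27\linewidth}p{0.68\linewidth}@{}}
\toprule
Method & Further ingredients\\
\midrule
Gauge duality \cite{RHWMC} & A strong duality theorem for gauge programs \cite[Corollary 5.2]{FMP}.\\[2pt]
Hahn--Banach \cite{Lue} & The norm-preserving extension theorem, which supplies the flow.\\[2pt]
Nonlinear Ohm's law (cf.\ \cite{ACFP,KK}) & Existence of an optimizer; its first-order condition; a second argument for $p=1$ and $p=\infty$.\\[2pt]
Separation by a nearest point & Existence of a nearest point in a compact convex set; its first-order condition.\\[2pt]
This note & Expansion of a square; a telescoping sum.\\
\bottomrule
\end{tabular}
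\end{center}

The first two proofs are short because a general theorem contains the difficult direction. The third does not treat the endpoints directly. The fourth is the closest relative of ours, since herding is an iteration for a nearest-point problem \cite{BLO}. Written out for this theorem, it has about the same length as our proof, so the gain over it lies in the tools required. We never produce an extremal point, and so we need neither an existence theorem nor an optimality condition. We also do not need the iterates to converge: the only limit taken is $1/\sqrt k\to0$.

\section{An algorithm for every $p\in[1,\infty]$}\label{sec:alg}

The recursion above uses the value $\mathcal C_p(\mu,\nu)$. This is harmless in a proof, and in a computation it can be replaced by the best upper bound found so far. Nothing in this section is needed for Theorem~\ref{thm:main}.

Let $A$ be the rescaled incidence matrix in \eqref{eq:A}, and let $\sigma$ be the explicit map in Lemma~\ref{lem:sigma}. Starting from $\phi_0=r$, set
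\begin{equation}\label{eq:alg}
c_k=\min_{\substack{0\leq j\leq k\\ r^T\phi_j>0}}\frac{\|A^T\phi_j\|_p}{r^T\phi_j},\qquad
x_k=\sigma(A^T\phi_k),\qquad
\phi_{k+1}=\phi_k+c_kr-Ax_k.
\end{equation}
Thus $c_k$ is the objective value of a known feasible potential $\phi_j/r^T\phi_j$. There is no step size, and a round takes $O(n+N)$ arithmetic operations and evaluations of powers.

\begin{proposition}\label{prop:alg}
Let $G$ be connected and $\mu\neq\nu$. For $k\geq1$, the rescaled flow
\[
y_k=\frac{x_0+\dots+x_{k-1}+A^+(\phi_k-r)}{c_0+\dots+c_{k-1}}
\]
satisfies $Ay_k=r$. The numbers $c_k$ and $\|y_k\|_q$ are within a factor $1+O(k^{-1/2})$ of the optimal values $\mathcal C_p(\mu,\nu)$ and $1/\mathcal C_p(\mu,\nu)$, respectively. The implied constant depends only on $G$, $p$ and $r$.
\end{proposition}

\section{Conclusion}

Reciprocity of $p$-conductances and Beckmann metrics follows from the fact that greedy routing keeps pace with mass injected at the rate $\mathcal C_p$. The same computation serves for cuts, resistances and transportation distances. We have not examined the practical merits of the resulting algorithm. Two natural questions are:
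\begin{itemize}
\item whether \eqref{eq:alg} converges faster than $k^{-1/2}$ when $1<p<\infty$;
\item whether its early iterates are useful starting points for the Newton method of \cite{RHWMC}.
\end{itemize}

\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first absorb the weights. Put
\begin{equation}\label{eq:A}
A=B\diag(a),\qquad a_e=w_e^{1/p}\ \text{ if }p<\infty,\qquad a_e=w_e\ \text{ if }p=\infty,
\end{equation}
and substitute $J_e=a_ex_e$. Then $|x_e|^q=w_e^{1-q}|J_e|^q$ for $1<p<\infty$, and $|x_e|=w_e^{-1}|J_e|$ for $p\in\{1,\infty\}$. In all three cases the claim is therefore $c=1/b$, where
\[
c=\inf\{\|A^T\phi\|_p:\ r^T\phi=1\},\qquad b=\inf\{\|x\|_q:\ Ax=r\}.
\]
If $r\notin\im A$, then $b=\infty$. The component $z$ of $r$ orthogonal to $\im A$ has $A^Tz=0$ and $r^Tz>0$, so $c=0$, as claimed. Assume from now on that $r\in\im A$. Since $r\neq0$, both $b$ and $c$ are finite.

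\smallskip
\textbf{(1) $cb\geq1$.} For feasible $\phi$ and $x$, H\"older's inequality gives $1=\phi^TAx\leq\|A^T\phi\|_p\|x\|_q$. Hence $cb\geq1$, and in particular $c>0$.

\smallskip
\textbf{(2) $cb\leq1$.} Start from $\phi_0=0$. Given $\phi_k$, take $x_k$ with $\|x_k\|_q\leq1$ and $\phi_k^TAx_k=\|A^T\phi_k\|_p$ (Lemma~\ref{lem:sigma} gives a formula), and set
\[
\phi_{k+1}=\phi_k+d_k,\qquad d_k=cr-Ax_k.
\]
Then
\begin{equation}\label{eq:angle}
\phi_k^Td_k=c\,r^T\phi_k-\|A^T\phi_k\|_p\leq0.
\end{equation}
This is clear if $r^T\phi_k\leq0$, and otherwise it is the definition of $c$ applied to $\phi_k/r^T\phi_k$. The entries of $x_k$ lie in $[-1,1]$, so $\|d_k\|_2\leq M$ for a constant $M$ independent of $k$. Expanding the square gives $\|\phi_{k+1}\|_2^2\leq\|\phi_k\|_2^2+M^2$, and so $\|\phi_k\|_2\leq M\sqrt k$.

Summing the recursion gives $\phi_k=kcr-A(x_0+\dots+x_{k-1})$, which lies in $\im A$. Thus
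\[
A\big(x_0+\dots+x_{k-1}+A^+\phi_k\big)=kc\,r.
\]
By the definition of $b$ and the triangle inequality,
\[
kc\,b\ \leq\ k+\|A^+\phi_k\|_q\ =\ k+O(\sqrt k).
\]
Dividing by $k$ and letting $k\to\infty$ gives $cb\leq1$.
\end{proof}

The vector $x_k=\sigma(A^T\phi_k)$ comes from the usual equality case of H\"older's inequality.

\begin{lemma}\label{lem:sigma}
For every $u\in\R^N$ there is a vector $\sigma(u)$ with $\|\sigma(u)\|_q\leq1$ and $u^T\sigma(u)=\|u\|_p$.
\end{lemma}

\begin{proof}
Put $\sigma(0)=0$, and let $u\neq0$. For $p=1$ take $\sigma_e=\sgn u_e$. For $p=\infty$ take $\sigma_e=\sgn u_e$ at the first coordinate where $|u_e|$ is largest, and zero elsewhere. For $1<p<\infty$ take $\sigma_e=\sgn(u_e)\,(|u_e|/\|u\|_p)^{p-1}$. In the last case $\sum_e|\sigma_e|^q=1$ because $(p-1)q=p$, and $u^T\sigma=\|u\|_p^p/\|u\|_p^{p-1}=\|u\|_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mfmc}]
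With multipliers $J_{ij}\geq0$ and $f\geq0$ for its last two constraints, $\mathtt{mincut}$ has the Lagrangian
\[
f+\sum_{(i,j)\in E'}(w_{ij}-J_{ij})\kappa_{ij}+\psi^T(\widetilde BJ-fr).
\]
Its infimum over $\kappa\geq0$ and $\psi$ is $f$ if $J\leq w$ and $\widetilde BJ=fr$, and is $-\infty$ otherwise. So the dual program is $\mathtt{maxflow}$. If $r=0$, all three values are $\infty$. Let $r\neq0$.

For fixed $\psi$, the best choice is $\kappa_{ij}=\max(\psi_i-\psi_j,0)$, with objective value $\|B^T\psi\|_{w,1}$. Dividing $\psi$ by $r^T\psi\geq1$ does not increase this value. Hence $\mathtt{mincut}=\mathcal C_1$.

As $J$ ranges over $0\leq J\leq w$, the net flow $F_{(i,j)}=J_{ij}-J_{ji}$ ranges over all $F\in\R^N$ with $\|F\|_{w^{-1},\infty}\leq1$, and $\widetilde BJ=BF$. So $f>0$ is feasible exactly when some $F'$ satisfies $BF'=r$ and $\|F'\|_{w^{-1},\infty}\leq1/f$. Hence $\mathtt{maxflow}=1/\mathcal B_{w^{-1},\infty}$, which equals $\mathcal C_1$ by Theorem~\ref{thm:main}.
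\end{proof}

\section{Proofs from Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Keep the notation $b,c$ from Appendix~\ref{app:theory}. Since $G$ is connected, $\im A$ consists of the vectors with zero sum. It therefore contains $r$ and every $\phi_k$. The sequence $c_k$ is nonincreasing, with $0<c\leq c_k\leq c_0<\infty$.

The definition of $c_k$ gives $c_kr^T\phi_k\leq\|A^T\phi_k\|_p$, so \eqref{eq:angle} holds with $c_k$ in place of $c$. The increments in \eqref{eq:alg} again have length at most some constant $M$, and so $\|\phi_k\|_2^2\leq\|r\|_2^2+kM^2$. Summing \eqref{eq:alg} gives
\[
\phi_k-r=(c_0+\dots+c_{k-1})\,r-A(x_0+\dots+x_{k-1}),
\]
whence $Ay_k=r$. Using $cb=1$ and $c_0+\dots+c_{k-1}\geq kc_k$, we obtain
\[
\frac{c_k}{c}\cdot\frac{\|y_k\|_q}{b}=c_k\|y_k\|_q\leq\frac{k+\|A^+(\phi_k-r)\|_q}{k}=1+O(k^{-1/2}).
\]
Both factors on the left are at least one, so each is $1+O(k^{-1/2})$.
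\end{proof}

\end{document}
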